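# The Price of Learning How to Explore in Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn a controller for an unknown nonlinear system, one should direct exploration at the parameters that matter for control. Wagenmaker, Shi and Jamieson (2023) showed that the model-task Hessian singles these parameters out. The excess cost after $T$ episodes is then of order $\Phi/T$, where $\Phi$ is the value of an experiment design problem. The best experiment, however, depends on the unknown system, including on parameters that this experiment never measures.

We determine the cost of having to learn it. The optimal expected excess cost is $\Phi/T+\Psi/T^{4/3}+o(T^{-4/3})$, where the explicit constant $\Psi$ is governed by the curvature of the map from systems to optimal controllers. The expansion is exact under every smooth prior, and we give matching bounds at almost every system. The lower bounds cover all adaptive learners, and we assume no structure on the class of exploration policies. When $\Psi>0$, which happens on open sets of systems, order $T^{2/3}$ episodes are unavoidably lost. We also show that certainty equivalence can miss the constant $\Psi$ by a factor that grows with the dimension, however its data is collected.

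## 1 Introduction

A standard way to control an unknown system is to excite it, fit a model, and optimize a controller on the model. Wagenmaker et al. (2023) analyze this procedure for systems of the form

$$x_{h+1}=A\,\phi(x_h,u_h)+w_h,\qquad w_h\sim\mathcal N(0,\sigma^2\,\mathrm{Id}),\tag{1.1}$$

with known features $\phi$ and unknown $A$. They show that exploration should minimize estimation error in the norm of the *model-task Hessian* $\mathcal H$. The rank of $\mathcal H$ is at most the number of controller parameters, so it is often singular. The optimal experiment may then ignore some directions entirely. Two questions arise.

***What does it cost to learn which experiment to run?*** The set of relevant directions changes with $A$. Locating it may require measuring the directions that it excludes.

***Is it enough to plug the fitted model into the planner?*** Directions that are measured rarely have large errors. These errors can reach the controller through terms that $\mathcal H$ does not see.

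Existing bounds cannot answer either question, because they lose constant factors in the leading term. Our contributions are as follows.

1. We identify the exact second term of the optimal excess cost, $\Psi/T^{4/3}$. Equivalently, the price of learning how to explore is $(\Psi/\Phi)\,T^{2/3}$ episodes.
2. We give an algorithm that approaches this constant, and lower bounds against all adaptive learners. Neither requires the optimal experiment to be unique, nonsingular, or continuous in $A$.
3. We compute $\Psi$ in terms of principal curvatures for memoryless systems, show that it is positive for a broad class of over-actuated nonlinear systems, and prove that certainty equivalence can be suboptimal at this order.

### 1.1 Motivating Example

Consider a scalar system with $d\ge2$ actuators and unknown gains $a\neq0$:

$$x_{h+1}=a^\top u_h+w_h,\qquad x_1=0,\quad \sigma=1,\quad \|u_h\|\le1,\quad H=2d.$$

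Each exploration episode has input energy $\sum_h\|u_h\|^2\le1$. The controller fires the actuators in turn with a common gain: $u_{2i-1}=\tanh(\theta)e_i$ and $u_{2i}=0$. The cost is $\sum_i(\|u_{2i-1}-e_i\|^2+x_{2i}^2)$, so the best gain satisfies

$$\tanh\theta_\star=\frac{d}{d+\|a\|^2}.$$

Only $\|a\|$ matters. Hence $\mathcal H$ has rank one, and the optimal experiment pushes along $a/\|a\|$. This experiment says nothing about the other $d-1$ directions, which are needed to find $a/\|a\|$.

Suppose that $n$ episodes are spread over those directions. An error $z$ in them changes $\|a\|$ by about $\|z\|^2/(2\|a\|)$. Even after its mean is removed, this leaves a squared error for $\|a\|$ of roughly

$$\frac1{T-n}+\frac{(d-1)^3}{2\|a\|^2n^2}.$$

The best choice of $n$ amounts to losing $\frac32(d-1)(T/\|a\|)^{2/3}$ episodes. Our results confirm this heuristic, constant included, against every adaptive learner. They also show that least squares followed by certainty equivalence loses at least $((d+1)/2)^{1/3}$ times as many episodes.

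## 2 Related Work

**Task-driven exploration.** The model-task Hessian was introduced for linear systems by Wagenmaker et al. (2021). For (1.1), Wagenmaker et al. (2023) prove that the excess cost is at most $C\log(6d/\delta)\,\Phi/T+\widetilde O(T^{-3/2})$ with probability $1-\delta$, in our notation. They also prove a lower bound of $\frac23\Phi/T-O(T^{-5/4})$ for non-adaptive exploration. Our exponent lies between those of their two remainders. There is no conflict, since the slack in their leading term absorbs $\Psi/T^{4/3}$. Lee et al. (2024) allow nonlinear parameterizations and regularize a singular $\mathcal H$, and Lee et al. (2026) study partially observed systems. These results concern the leading order.

**Singular designs and two-step estimation.** Sequential design for a nonlinear function of regression parameters goes back at least to Ford and Silvey (1980). Pázman and Pronzato (2006) show that least squares behaves irregularly when designs approach a singular limit. The closest precedents for our algorithm come from quantum metrology. Bagan et al. (2005) estimate the length of a Bloch vector after a pilot phase for its direction, and find the $n^{-2}$ term of Section 1.1. Qian et al. (2019) treat general analytic functions and optimize the split between the two phases. The two-phase structure and this trade-off are due to these works. Their lower bounds are of leading order, and leave open whether another strategy could avoid the loss.

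**Second-order efficiency.** Measuring a second-order term in lost samples is the *deficiency* of Hodges and Lehmann (1970). For designs with unknown noise variances, Fontaine et al. (2021) obtain a remainder $\widetilde O(T^{-2})$ when the covariates form a basis. Carpentier and Munos (2012) obtain a worst-case remainder $T^{-4/3}$ in stratified sampling, on instances that vary with $T$. Our term has a different source and is present at fixed systems.

## 3 Preliminaries

**Notation.** Norms are Euclidean or operator norms unless marked, and $\|v\|_M^2=v^\top Mv$. Constants $c,C>0$ depend only on the problem. The notation $\widetilde O$ hides powers of $\log T$. "Almost every" refers to Lebesgue measure.

**Setting.** Let $a\in\mathbb R^d$ stack the rows of $A$, where $d=d_xd_\phi$. Episodes have length $H$ and a fixed initial state. Controllers are indexed by $\theta\in\mathbb R^p$ and have expected cost $J(\theta;a)$, minimized at $\theta_\star(a)$. The excess cost is $L(\theta;a)=J(\theta;a)-J(\theta_\star(a);a)$.

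A *learner* knows $T$. Before each episode it chooses a policy $\pi_t\in\Pi_{\exp}$, using all past data and possibly randomness. After $T$ episodes it outputs $\widehat\theta$. Its risk is $R_T(a)=\mathbb E_aL(\widehat\theta;a)$. We study $a$ in an open ball $\mathcal B$, and let $\mathcal B'$ be a closed concentric ball of larger radius.

**System Notation.** Write $\phi_h=\phi(x_h,u_h)$. The information and the score of an episode are

$$\Gamma=\sigma^{-2}\,\mathrm{Id}_{d_x}\otimes\sum_h\phi_h\phi_h^\top,\qquad \xi=\sigma^{-2}\sum_hw_h\otimes\phi_h.$$

A *design* $\omega$ is a distribution on $\Pi_{\exp}$, sampled afresh in each episode. We set $I_\omega(a)=\mathbb E_{a,\omega}\Gamma$, and call $\omega$ *exciting* if $I_\omega(a)\succ0$. By Lemma A.1, this property does not depend on $a$.

### 3.1 Regularity Assumptions

**Assumption 1 (Bounded Features).** The map $\phi$ is bounded. Thus $\|\Gamma\|\le\beta$ for some constant $\beta$.

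**Assumption 2 (Excitation).** Some design $\omega_0$ is exciting. Thus $I_{\omega_0}\succeq\lambda_0\,\mathrm{Id}$ on $\mathcal B'$ for some $\lambda_0>0$.

**Assumption 3 (Smooth Task).** For $a$ in a neighborhood of $\mathcal B'$, the cost $J$ is bounded and $C^4$, the minimizer $\theta_\star$ is $C^3$, and

$$M(a):=\tfrac12\nabla_\theta^2J(\theta_\star(a);a)\succ0.$$

For each $r>0$, $L$ is bounded away from zero on $\{(\theta,a):a\in\mathcal B',\ \|\theta-\theta_\star(a)\|\ge r\}$.

The first two assumptions are those of Wagenmaker et al. (2023). They derive differentiability of $J$ and $\theta_\star$ from smoothness of the features and controllers. Our separation condition replaces the quadratic growth used in their lower bound.

Assumption 3 and Taylor's theorem give, for all $\theta$ and all $a\in\mathcal B'$,

$$\big|L(\theta;a)-\|\theta-\theta_\star(a)\|_{M(a)}^2\big|\le C\|\theta-\theta_\star(a)\|^3,\qquad L(\theta;a)\ge c\min\{1,\|\theta-\theta_\star(a)\|^2\}.\tag{3.1}$$

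## 4 Second-Order Optimal Exploration

Define the slope and curvature of the optimal controller, in the metric of the task, by

$$G(a)=M(a)^{1/2}D\theta_\star(a),\qquad Q_j(a)=\sum_l[M(a)^{1/2}]_{jl}\,\nabla^2\theta_{\star,l}(a),\quad j\le p.$$

The model-task Hessian is $\mathcal H=2G^\top G$. For $S\succeq0$, set

$$F_a(S)=\operatorname{tr}(GSG^\top),\qquad q_a(S)=\tfrac12\sum_j\operatorname{tr}(Q_jSQ_jS).$$

These are the variances of the linear and quadratic parts of the controller error when the model error is $\mathcal N(0,S)$. Both are nondecreasing in $S$. With infima over exciting designs, define

$$\Phi(a)=\inf_\omega F_a\big(I_\omega(a)^{-1}\big),$$

$$\boxed{\ \Psi(a)=\frac{3}{2^{2/3}}\,\inf_\omega\ \Big(F_a\big(I_\omega(a)^{-1}\big)-\Phi(a)\Big)^{2/3}\,q_a\big(I_\omega(a)^{-1}\big)^{1/3}.\ }$$

In the notation of Wagenmaker et al. (2023), $\Phi=\frac{\sigma^2}2\inf_{\Lambda\in\Omega}\operatorname{tr}(\mathcal H\check\Lambda^{-1})$. The new quantity $\Psi$ weighs a design's suboptimality against its control of the curvature. Its form comes from the identity

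$$\inf_{s>0}\big(sx+q/s^2\big)=\tfrac{3}{2^{2/3}}\,x^{2/3}q^{1/3},\qquad x,q\ge0.\tag{4.1}$$

We measure a learner by its *second-order excess*

$$E_T(a)=T^{4/3}\big(R_T(a)-\Phi(a)/T\big).$$

### 4.1 Algorithm and Upper Bound

Let $\mathcal K$ be the closure of the set of functions $I_\omega(\cdot)$ in $C^2(\mathcal B')$. Fix a countable list $\mathcal W$ of exciting designs whose functions are dense in $\mathcal K$. This is possible because any design can be mixed with a little of $\omega_0$. For each system $b$, Lemma A.2 selects an element $I^b\in\mathcal K$ that solves the design problem defining $\Phi(b)$.

> **Algorithm 1.** Inputs: a pilot design $\nu\in\mathcal W$ and numbers $s,\epsilon>0$.
>
> 1. Set $n=\lceil sT^{2/3}\rceil$, $N=T-n$, $\mu=T^{-1/2}$ and $S(\cdot)=I_\nu(\cdot)^{-1}+\epsilon\,\mathrm{Id}$.
> 2. Play $\nu$ for $n$ episodes. Let $b$ be the least-squares estimate plus independent $\mathcal N(0,\epsilon n^{-1}\mathrm{Id})$ noise. If $b\notin\mathcal B'$, return any controller.
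> 3. For $N$ episodes, play the first $\omega\in\mathcal W$ with $\sup_{\mathcal B'}\|I_\omega-I^b\|\le1/T$.
> 4. On these $N$ episodes, let $\widehat a$ minimize $\sigma^{-2}\sum\|x_{h+1}-A'\phi_h\|^2+N\mu\|a'-b\|^2$ over $a'$.
> 5. Return the controller with coordinates
> $$\widehat\theta_l=\theta_{\star,l}(b)+\frac NT\nabla\theta_{\star,l}(b)^\top(\widehat a-b)+\frac1{2n}\operatorname{tr}\big(\nabla^2\theta_{\star,l}(b)\,S(b)\big).$$

The last term in Step 5 removes the bias caused by curvature. The noise in Step 2 lets us handle optimal designs that depend discontinuously on the system.

To tune the inputs, enumerate all triples $(\nu,s,\epsilon)$ with $s,\epsilon$ rational. To the $i$th triple attach the continuous function

$$\psi_i(a)=s\big(F_a(S(a))-\Phi(a)\big)+q_a(S(a))/s^2.$$

By (4.1) and density of $\mathcal W$, the functions $\Psi_k=\min_{i\le k}\psi_i$ decrease pointwise to $\Psi$.

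The *$k$-tuned learner* first plays $\omega_0$ for $\lceil\sqrt T\rceil$ episodes and projects the least-squares estimate onto $\mathcal B'$. It picks the index $i\le k$ minimizing $\psi_i$ at that estimate. It then runs Algorithm 1 with that triple on the remaining episodes.

**Theorem 1.** Under Assumptions 1–3, the $k$-tuned learner satisfies $\limsup_T\sup_{\mathcal B}E_T<\infty$. For almost every $a\in\mathcal B$, it satisfies

$$R_T(a)\le\frac{\Phi(a)}T+\frac{\Psi_k(a)+o(1)}{T^{4/3}},$$

where $\Psi_k(a)\downarrow\Psi(a)$ as $k\to\infty$.

### 4.2 Lower Bounds for Adaptive Learners

Let $\mathcal B_T(a_0)$ be the ball of radius $T^{-1/3}\log T$ around $a_0$. A *smooth prior* is a $C^2$ probability density with compact support in $\mathcal B$.

**Theorem 2.** Under Assumptions 1–3, every learner satisfies the following.

(a) For almost every $a_0\in\mathcal B$, $\ \liminf_T\sup_{a\in\mathcal B_T(a_0)}E_T(a)\ge\Psi(a_0)$.

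(b) If $\limsup_T\sup_{\mathcal B}E_T<\infty$, then $\limsup_TE_T(a)\ge\Psi(a)$ for almost every $a\in\mathcal B$.

(c) For every smooth prior $\rho$, $\ \liminf_T\int E_T\,\rho\ge\int\Psi\rho$.

The learners of Theorem 1 satisfy the hypothesis of part (b). Fatou's lemma also gives them $\limsup_T\int E_T\,\rho\le\int\Psi_k\,\rho$. Letting $k\to\infty$ and using part (c) yields the exact expansion.

**Corollary 1.** For every smooth prior $\rho$,

$$\inf_{\text{learners}}\int R_T\,\rho=\frac1T\int\Phi\rho+\frac1{T^{4/3}}\int\Psi\rho+o(T^{-4/3}).$$

**Remark 4.1 (Scope).** These results are asymptotic and statistical. We do not track the burn-in time or claim computational efficiency. When $\Psi=0$, we do not identify the next term.

## 5 When Is Learning to Explore Costly?

We have $\Psi=0$ if an exciting design is optimal. We also have $\Psi=0$ if $\mathcal H\succ0$, since near-optimal designs then have bounded $I_\omega^{-1}$. The $T^{-4/3}$ term can therefore appear only when the model-task Hessian declares some direction irrelevant.

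In this section, $\Pi_{\exp}$ consists of all randomized, history-dependent policies with $\sum_h\|u_h\|^2\le\gamma^2$. For memoryless systems, the price has a geometric form.

**Proposition 3.** Let $x_{h+1}=a^\top u_h+w_h$, with $d\ge2$, $p=1$ and $G(a)\ne0$. Let $\kappa_1,\dots,\kappa_{d-1}$ be the principal curvatures of the level set of $\theta_\star$ through $a$. Then

$$\Phi(a)=\frac{\sigma^2}{\gamma^2}\|G(a)\|^2,\qquad\frac{\Psi(a)}{\Phi(a)}=\frac32\sum_{i=1}^{d-1}\Big|\frac{\sigma\kappa_i}{\gamma}\Big|^{2/3}.$$

In Section 1.1 the level sets are spheres, so $\Psi/\Phi=\frac32(d-1)\|a\|^{-2/3}$. The effect persists under unknown nonlinear drift.

**Proposition 4.** Let $x_{h+1}=A_0\varphi(x_h)+Bu_h+w_h$ satisfy Assumptions 1–3, and let $\Phi_0$ be the value of $\Phi$ when $B$ is known. Suppose that

- $\Phi(a)>\Phi_0(a)$, and
- for some $j$, the diagonal block of $Q_j(a)$ belonging to some row of $B$ has rank greater than $2d_x(p+1)$.

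Then $\Psi(a)>0$.

Both conditions are open, since $\Phi$ and $Q_j$ are continuous and $\Phi_0$ is upper semicontinuous. For an instance, add an unknown drift $\alpha\tanh(x_h)$ to the system of Section 1.1, with at least six actuators. At $\alpha=0$ each $x_{2i-1}$ is symmetric, so $\partial_\alpha J\equiv0$ and $\Phi_0=0<\Phi$. The relevant block has rank at least five.

Our last result shows that no exploration rule can make up for omitting the bias correction.

**Theorem 5.** In the example of Section 1.1, take $0\notin\mathcal B'$. Suppose that a learner explores arbitrarily and returns $\theta_\star(\widehat a)$, where $\widehat a$ is a least-squares estimate on all its data. (The output is arbitrary if $\widehat a=0$.) Then Theorem 2 holds for this learner with $\Psi$ replaced by

$$\Psi_{\rm ce}=\Big(\frac{d+1}2\Big)^{1/3}\Psi.$$

## A Technical Tools

**Lemma A.1.** The following hold uniformly over designs $\omega$ and systems $a$.

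(i) $\mathbb E\exp(v^\top\xi-\frac12v^\top\Gamma v)=1$ for all $v$. The score $\xi$ is sub-Gaussian, with mean zero and covariance $I_\omega(a)$.

(ii) The derivatives of $I_\omega$ of order at most three are bounded.

(iii) If $\|b-a\|\le1$, then $\|(I_\omega(b)-I_\omega(a))z\|\le C\|b-a\|\,\|z\|_{I_\omega(a)}$ for all $z$. In particular, $\ker I_\omega(a)$ does not depend on $a$.

*Proof.* The exponential in (i) is the likelihood ratio $\mathsf L_v$ of $a+v$ against $a$. Hence $\mathbb Ee^{v^\top\xi}\le e^{\beta\|v\|^2/2}$, and differentiating $\mathbb E\mathsf L_v=1$ at zero gives the moments. For (ii), differentiate $I_\omega(a+v)=\mathbb E_a[\Gamma\mathsf L_v]$ at zero.

For (iii), the identity $\mathsf L_v^2=\mathsf L_{2v}e^{v^\top\Gamma v}$ gives $\mathbb E(\mathsf L_v-1)^2\le e^{\beta\|v\|^2}-1$. Apply Cauchy–Schwarz to $\mathbb E[(\mathsf L_v-1)\Gamma z]$ and use $\Gamma^2\preceq\beta\Gamma$. ∎

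We repeatedly use the variational formula

$$F_a(I^{-1})=\max_{V\in\mathbb R^{p\times d}}\big\{2\operatorname{tr}(G(a)V^\top)-\operatorname{tr}(VIV^\top)\big\},\qquad I\succ0.\tag{A.1}$$

The next lemma is a form of the classical duality of optimal design (Pukelsheim, 2006).

**Lemma A.2.** There are Borel maps $b\mapsto I^b\in\mathcal K$ and $b\mapsto V_b\in\mathbb R^{p\times d}$ on $\mathcal B'$, with $V_b$ bounded, such that

$$G(b)=V_bI^b(b),\qquad\Phi(b)=\operatorname{tr}(V_bI^b(b)V_b^\top)=\sup_\omega\operatorname{tr}(V_bI_\omega(b)V_b^\top).$$

Moreover, $\Phi$ is Lipschitz, and $\Psi$ is bounded and upper semicontinuous.

*Proof.* The set $\mathcal K$ is convex, and it is compact by Lemma A.1(ii) and Arzelà–Ascoli. Put

$$f_b(I,V)=2\operatorname{tr}(G(b)V^\top)-\operatorname{tr}(VI(b)V^\top).$$

Replacing $I$ by $(1-\tau)I+\tau I_{\omega_0}$ makes it positive definite and multiplies $\sup_Vf_b$ by at most $1/(1-\tau)$. By (A.1) and density, $\Phi(b)=\min_{\mathcal K}\sup_Vf_b$. By Sion's minimax theorem, this equals $\sup_V\min_{\mathcal K}f_b$.

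Since $\min_{\mathcal K}f_b\le2\|G\|_F\|V\|_F-\lambda_0\|V\|_F^2$, the supremum is attained, and all maximizers lie in a fixed ball. Saddle points therefore exist, and the displayed identities are their optimality conditions. The saddle-point correspondence has compact graph, so it has a Borel selection.

Finally, $\Phi$ is a max-min of uniformly Lipschitz functions of $b$, and $\Psi\ge0$ is an infimum of continuous functions. ∎

We extend $\Phi$ to a bounded Lipschitz function on $\mathbb R^d$, and extend other bounded functions on $\mathcal B'$ by zero.

**Lemma A.3.** Let $X_T$ be random vectors such that $T^{1/3}(X_T-a)$ is bounded in $L^2$.

(i) If $X_T$ has density $O(T^{d/3})$ and $a$ is a Lebesgue point of a bounded measurable function $f$, then $f(X_T)\to f(a)$ in $L^2$.

(ii) If $T^{1/3}\mathbb E[X_T-a]\to0$ and $\Phi$ is differentiable at $a$, then $T^{1/3}\mathbb E[\Phi(X_T)-\Phi(a)]\to0$.

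*Proof.* For (i), fix $R$. The ball of radius $RT^{-1/3}$ around $a$ contributes $o(1)$ to $\mathbb E|f(X_T)-f(a)|$, and its complement contributes $O(R^{-2})$. Boundedness of $f$ upgrades this to $L^2$. For (ii), the rescaled first-order Taylor remainder tends to zero in probability and is bounded in $L^2$. ∎

The conditions on $a$ hold almost everywhere, by the theorems of Lebesgue and Rademacher.

## B Proof of the Upper Bound

We first analyze Algorithm 1 with the $i$th triple $(\nu,s,\epsilon)$ fixed. Constants may depend on the triple, but not on $a\in\mathcal B$. Put $\Delta=b-a$ and $\tau=n/T$.

**The Pilot Phase.** Let $\mathcal E_1$ be the event that the pilot's total information is at least $\frac n2I_\nu(a)$ and $\|\Delta\|\le T^{-1/3}\log T$. By Hoeffding's inequality and Lemma A.1(i), it has probability $1-O(T^{-10})$. On this event, $b\in\mathcal B'$ for large $T$.

The least-squares error is the inverse of the total information times the total score. Therefore $\zeta=\sqrt n\,\Delta\mathbf 1_{\mathcal E_1}$ has uniformly bounded moments of every order. By the central limit theorem, $\zeta\Rightarrow\mathcal N(0,S(a))$.

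In the next three steps we condition on a pilot outcome in $\mathcal E_1$.

**The Main Phase.** Let $\widehat I$ and $\bar\xi$ be the averages of $\Gamma$ and $\xi$ over the $N$ main episodes. Set

$$\bar I=I_\omega(a)+\mu\,\mathrm{Id},\qquad Z=\widehat I-I_\omega(a),\qquad z=\widehat a-a.$$

The normal equations read

$$(\bar I+Z)z=\bar\xi+\mu\Delta.\tag{B.1}$$

The entries of $\Gamma\bar I^{-1/2}$ are bounded by $\beta T^{1/4}$, and their second moments are at most $\beta$ because $\Gamma^2\preceq\beta\Gamma$. Bernstein's inequality gives $\|Z\bar I^{-1/2}\|\le T^{-1/2}\log T$ with probability $1-O(T^{-10})$. For large $T$, this implies $\frac12\bar I\preceq\bar I+Z\preceq\frac32\bar I$.

Next, apply Markov's inequality to the product of the $N$ likelihood ratios in Lemma A.1(i), with $v=\pm N^{-1/2}(\log T)\bar I^{-1/2}e_l$ for $l\le d$. This gives $\|\bar I^{-1/2}\bar\xi\|=\widetilde O(T^{-1/2})$. Since $\sqrt\mu\,\|\Delta\|=o(T^{-1/2})$, equation (B.1) gives $\|\bar I^{1/2}z\|=\widetilde O(T^{-1/2})$. Thus, on an event $\mathcal E_2$ of conditional probability $1-O(T^{-10})$,

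$$\|\bar\xi\|=\widetilde O(T^{-1/2}),\qquad\|Zz\|=\widetilde O(T^{-1}).\tag{B.2}$$

**The Variance of the Main Phase.** Write $V=V_b$, and set

$$U=G(b)\bar I^{-1},\qquad Y=(G(b)-V\bar I)\bar I^{-1/2}=V\big(I^b(b)-I_\omega(a)-\mu\,\mathrm{Id}\big)\bar I^{-1/2}.$$

By Lemma A.1(iii) and the choice of $\omega$,

$$\|Y\|\le C\big(T^{-1}\mu^{-1/2}+\|\Delta\|+\sqrt\mu\big)\le C\sqrt\mu.$$

Hence $U=V+Y\bar I^{-1/2}$ is bounded, however close to singular the design is. Expanding,

$$UI_\omega(a)U^\top\preceq U\bar IU^\top=G(b)V^\top+VG(b)^\top-V\bar IV^\top+YY^\top=V\big(2I^b(b)-I^b(a)\big)V^\top+O(\mu).$$

Let $P=M(a)^{1/2}M(b)^{-1/2}$. The function

$$a\mapsto\operatorname{tr}\big(PV(2I^b(b)-I^b(a))V^\top P^\top\big)$$

is bounded in $C^2$ uniformly in $b$, and it equals $\Phi(b)$ at $a=b$. Let $\ell(b)$ be its gradient at $a=b$. Then $\ell$ is bounded, Borel, and independent of $T$, and

$$\operatorname{tr}\big(PUI_\omega(a)U^\top P^\top\big)\le\Phi(b)-\ell(b)^\top\Delta+O(T^{-1/2}).\tag{B.3}$$

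**Expanding the Controller Error.** Taylor expansion of $\theta_\star(a)$ around $b$ gives

$$\widehat\theta_l-\theta_{\star,l}(a)=\nabla\theta_{\star,l}(b)^\top\big((1-\tau)z+\tau\Delta\big)-\tfrac12\operatorname{tr}\big(\nabla^2\theta_{\star,l}(b)(\Delta\Delta^\top-S(b)/n)\big)+\widetilde O(T^{-1}).$$

Define

$$\chi_j=\tau[G(a)\Delta]_j-\tfrac12\operatorname{tr}\big(Q_j(a)(\Delta\Delta^\top-S(a)/n)\big),$$

so that $\chi=\widetilde O(T^{-2/3})$. By (B.1), $G(b)z=U(\bar\xi+\mu\Delta-Zz)$. Using (B.2), we obtain on $\mathcal E_2$

$$M(a)^{1/2}(\widehat\theta-\theta_\star(a))=X+\widetilde O(T^{-1}),\qquad X:=(1-\tau)PU(\bar\xi+\mu\Delta)+\chi.$$

On $\mathcal E_2$ we have $X=\widetilde O(T^{-1/2})$, so (3.1) gives $L\le\|X\|^2+\widetilde O(T^{-3/2})$. Off $\mathcal E_2$, the loss is bounded.

Given the pilot, $\bar\xi$ has mean zero and covariance $I_\omega(a)/N$. Also, $\mu\Delta=\widetilde O(T^{-5/6})$ and $(1-\tau)^2/N=(1-\tau)/T$. Hence (B.3) yields

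$$\mathbb E[L\mid\text{pilot}]\le\frac{1-\tau}T\big(\Phi(b)-\ell(b)^\top\Delta\big)+\|\chi\|^2+\widetilde O(T^{-3/2}).$$

**Averaging over the Pilot.** It follows that, uniformly in $a$,

$$E_T(a)\le-s\Phi(a)+T^{4/3}\,\mathbb E\big[\|\chi\|^2\mathbf 1_{\mathcal E_1}\big]+(1-\tau)T^{1/3}\,\mathbb E\big[(\Phi(b)-\Phi(a)-\ell(b)^\top\Delta)\mathbf 1_{\mathcal E_1}\big]+o(1).$$

Every term is uniformly bounded. The moments of $\zeta$ converge to Gaussian moments, whose odd orders vanish. So the second term tends to $sF_a(S(a))+q_a(S(a))/s^2$.

The noise added in Step 2 gives $b$ a density $O(T^{d/3})$, and $\mathbb E\zeta\to0$. Apply Lemma A.3(i) to $\ell$ and the law of $b$ given $\mathcal E_1$, and apply Lemma A.3(ii) to $a+\Delta\mathbf 1_{\mathcal E_1}$. The third term then tends to zero for almost every $a$. Thus $\limsup_TE_T(a)\le\psi_i(a)$ almost everywhere.

**Tuning.** Removing $\lceil\sqrt T\rceil$ episodes changes $\Phi/T$ by $O(T^{-3/2})$. The risk of the $k$-tuned learner is a mixture of the $k$ risks just bounded. Its initial estimate is consistent and each $\psi_i$ is continuous. Hence the total weight of the indices with $\psi_i(a)>\Psi_k(a)$ tends to zero. This proves Theorem 1. ∎

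## C Proof of the Lower Bounds

Fix $\delta\in(0,1)$ and $a_0\in\mathcal B$, and write $\mathcal B_T=\mathcal B_T(a_0)$. Draw the system from the prior

$$\mathcal G=\mathcal N(a_0,\lambda^{-1}\mathrm{Id}),\qquad\lambda=\delta T^{2/3}.$$

Below, $C$ does not depend on $\delta$, while $O(\cdot)$, $o(\cdot)$ and the meaning of "large $T$" may. The bounds in Lemmas C.1–C.3 are uniform in $a_0$ and in the learner.

Let $\mathcal D$ contain the data and the learner's choices, and let $\Sigma=\sum_t\Gamma_t$. The log-likelihood is quadratic in $a$ with Hessian $-\Sigma$, whatever the learner does. So the posterior is exactly

$$\mathcal N(m,S),\qquad m=\mathbb E[a\mid\mathcal D],\quad S=(\Sigma+\lambda\,\mathrm{Id})^{-1}.$$

### C.1 Supporting Lemmas

The first step compares the realized information with a design for the system $m$.

**Lemma C.1.** The event

$$\mathcal E=\Big\{\|m-a_0\|\le\tfrac12T^{-1/3}\log T,\quad\Sigma\preceq\sum_tI_{\pi_t}(m)+\lambda\,\mathrm{Id}\Big\}$$

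has probability $1-O(T^{-10})$.

*Proof.* Given $a$, the matrix $\Sigma-\sum_tI_{\pi_t}(a)$ is a sum of bounded martingale differences. Its entries are therefore sub-Gaussian with variance proxy $CT$. By Jensen's inequality, the same is true of its conditional expectation given $\mathcal D$. Likewise, $m-a_0$ is sub-Gaussian with proxy $1/\lambda$.

By Lemma A.1(ii), $\mathbb E[I_{\pi_t}(a)\mid\mathcal D]=I_{\pi_t}(m)+O(1/\lambda)$, because the linear term has posterior mean zero. Finally, $\sqrt T\log T+T/\lambda=o(\lambda)$. ∎

**Lemma C.2.** On $\mathcal E$, for large $T$ and every $m'$ with $\|m'-m\|\le\delta T^{-1/3}$,

$$F_m(S)+q_m(S)\ge\frac{\Phi(m)}T+\frac{\Psi(m')-C\delta}{T^{4/3}}.$$

The freedom to choose $m'$ is needed because $\Psi$ need not be continuous and the learner influences the law of $m$.

*Proof.* Let $\widetilde S=(S^{-1}+\lambda\,\mathrm{Id})^{-1}$. Since $T\|m'-m\|\le\lambda$, we have

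$$\widetilde S^{-1}\preceq\sum_tI_{\pi_t}(m')+C\lambda\,I_{\omega_0}(m')=T'I_{\bar\omega}(m'),\qquad T'=T+C\lambda,$$

for an exciting design $\bar\omega$. Monotonicity and (4.1), with $s=T'^{1/3}$, give

$$F_{m'}(\widetilde S)+q_{m'}(\widetilde S)\ge\frac{\Phi(m')}{T'}+\frac{\Psi(m')}{T'^{4/3}}\ge\frac{\Phi(m)}T+\frac{\Psi(m')-C\delta}{T^{4/3}}.$$

Taking $V=G(m')\widetilde S$ in (A.1) gives

$$F_m(S)\ge F_{m'}(\widetilde S)+2\operatorname{tr}\big((G(m)-G(m'))V^\top\big)+\lambda\|V\|_F^2\ge F_{m'}(\widetilde S)-\frac{\|G(m)-G(m')\|_F^2}\lambda.$$

The subtracted term is at most $C\delta T^{-4/3}$. Also, $q_m(S)\ge q_m(\widetilde S)\ge q_{m'}(\widetilde S)-O(T^{-5/3})$. Combining these bounds proves the lemma. ∎

Let $K=1+\sup\Phi$. Define the posterior bias $y\in\mathbb R^p$ by

$$y_j=\big[M(m)^{1/2}(\theta_\star(m)-\widehat\theta)\big]_j+\tfrac12\operatorname{tr}(Q_j(m)S).$$

**Lemma C.3.** On $\mathcal E$,

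$$\mathbb E\big[L\,\mathbf 1\{a\in\mathcal B_T\}\mid\mathcal D\big]\ge\min\Big\{\frac KT,\ F_m(S)+q_m(S)+(1-T^{-1/6})\|y\|^2\Big\}-O(T^{-3/2}).$$

*Proof.* All expectations are conditional on $\mathcal D$, and $G,Q_j$ are evaluated at $m$. Put

$$z=a-m,\qquad\eta_j=\tfrac12\big(z^\top Q_jz-\operatorname{tr}(Q_jS)\big),\qquad X=y+Gz+\eta.$$

The posterior probability of $\mathcal B_T$ is $1-O(T^{-10})$. On $\mathcal B_T$,

$$M(m)^{1/2}(\theta_\star(a)-\widehat\theta)=X+O(\|z\|^3).$$

If $\|y\|>T^{-1/4}$, then (3.1) gives $L\ge cT^{-1/2}$ on $\mathcal B_T$, which suffices.

Suppose instead that $\|y\|\le T^{-1/4}$. Write $M(m)^{-1/2}M(a)M(m)^{-1/2}=\mathrm{Id}+\dot M[z]+O(\|z\|^2)$, with $\dot M$ linear. By (3.1), on $\mathcal B_T$,

$$L\ge\|X\|^2+X^\top\dot M[z]X-C\big(\|z\|^3\|X\|+\|z\|^2\|X\|^2+\|X\|^3+\|z\|^6\big).$$

The right side has bounded moments, so integrating it over all $z$ changes its expectation by $O(T^{-5})$.

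Set

$$v^2=\mathbb E\|X\|^2=\|y\|^2+F_m(S)+q_m(S)=O(T^{-1/2}).$$

The vectors $y$, $Gz$ and $\eta$ are polynomials of degree at most two in a Gaussian vector, so each fixed $L^r$ norm of them is $O(v)$. The $L^r$ norms of $z$ and $\eta$ are also $O(T^{-1/3})$ and $O(T^{-2/3})$, respectively.

Both $(Gz)^\top\dot M[z]Gz$ and $(y+\eta)^\top\dot M[z](y+\eta)$ are odd in $z$, so they have mean zero. Hölder's inequality on the remaining terms gives

$$\mathbb E[L\mathbf 1_{\mathcal B_T}]\ge v^2-O\big(T^{-1/3}v\|y\|+T^{-1}v+T^{-2/3}v^2+v^3+T^{-2}\big).$$

If $v^2\ge2K/T$, this is $(1-o(1))v^2\ge K/T$. Otherwise the error is $O(T^{-5/6}\|y\|+T^{-3/2})$, which is at most $T^{-1/6}\|y\|^2+O(T^{-3/2})$. ∎

### C.2 Proof of Theorem 2

**A Local Bayes Bound.** Let $\bar E_T(a_0)=\int_{\mathcal B_T}E_T\,d\mathcal G$. Draw $m'$ uniformly from the ball of radius $\delta T^{-1/3}$ around $m$. Lemmas C.1–C.3 give

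$$\bar E_T(a_0)\ge T^{1/3}\,\mathbb E[\Phi(m)-\Phi(a)]+\mathbb E\Psi(m')-C\delta-o(1).$$

Both $a$ and $m$ have mean $a_0$, and their mean squared distances from $a_0$ are at most $d/\lambda$. The density of $m'$ is $O(T^{d/3})$. The Lipschitz property of $\Phi$ and Lemma A.3 therefore show that

$$\inf_{\mathcal B}\bar E_T\ge-O(1),\qquad\liminf_T\bar E_T(a_0)\ge\Psi(a_0)-C\delta\quad\text{for almost every }a_0.\tag{C.1}$$

In each part below, we finish by letting $\delta\to0$ along a sequence.

**Part (a).** This follows from (C.1), since $\mathcal G(\mathcal B_T)\to1$.

**Part (b).** For large $n$, the function $f_n=\sup_{T\ge n}\max\{E_T,-1\}$ is bounded on $\mathcal B$. At its Lebesgue points, Lemma A.3(i) gives $\limsup_T\bar E_T\le f_n$. By (C.1), $f_n\ge\Psi$ almost everywhere. Now let $n\to\infty$ and use $\Psi\ge0$.

**Part (c).** Let $g_T$ be the $\mathcal N(0,\lambda^{-1}\mathrm{Id})$ density, set to zero outside the ball of radius $T^{-1/3}\log T$. Put

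$$\varepsilon=\delta^{-2}T^{-1/3},\qquad\rho_1=\rho\,\mathbf 1\{\rho\ge4\varepsilon\},\qquad\rho_2=\rho_1*g_T.$$

The measure of $\{0<\rho<4\varepsilon\}$ tends to zero, so $\int\rho_2=1-o(T^{-1/3})$.

A nonnegative $C^2$ function satisfies $\|\nabla\rho\|^2\le2\|\nabla^2\rho\|_\infty\,\rho$, so $\sqrt\rho$ is Lipschitz. Hence $\rho_2$ vanishes wherever $\rho<\varepsilon$, for large $T$. By symmetry of $g_T$, we also have $\rho_2\le\rho*g_T\le\rho+C/\lambda$. Since $1/(\lambda\varepsilon)=\delta T^{-1/3}$, these facts give

$$\rho_3:=\frac{\rho_2}{1+C\delta T^{-1/3}}\le\rho.$$

Risk is nonnegative, so $E_T\ge-KT^{1/3}$. Therefore

$$\int E_T\,\rho\ge\int E_T\,\rho_3-KT^{1/3}\int(\rho-\rho_3)\ge\frac{\int\bar E_T\,\rho_1}{1+C\delta T^{-1/3}}-C\delta-o(1).$$

Fatou's lemma and (C.1) complete the proof. ∎

## D Proofs for Section 5

Given a unit vector $e$, the subscripts $e$ and $\perp$ denote blocks for the decomposition $\mathbb Re\oplus e^\perp$.

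**Proof of Proposition 3.** By scaling, take $\sigma=\gamma$. The available information matrices are then all $I\succeq0$ with $\operatorname{tr}I\le1$, so $\Phi=\|G\|^2$. Let $e=G^\top/\|G\|$ and $Q=Q_1$. Up to sign, the eigenvalues of $Q_\perp$ are $\|G\|\kappa_i$.

For $I\succ0$ we have

$$F_a(I^{-1})\ge\Phi/I_{ee}\ge\Phi(1+\operatorname{tr}I_\perp),\qquad I^{-1}\succeq\operatorname{diag}(0,I_\perp^{-1}).$$

By monotonicity of $q_a$ and Hölder's inequality for Schatten quasi-norms, with $\frac32=\frac12+\frac12+\frac12$,

$$\big(F_a(I^{-1})-\Phi\big)\sqrt{q_a(I^{-1})}\ge\frac\Phi{\sqrt2}\,\|I_\perp^{1/2}\|_F^2\,\|I_\perp^{-1/2}Q_\perp I_\perp^{-1/2}\|_F\ge\frac{\Phi^{3/2}}{\sqrt2}\Big(\sum_i|\kappa_i|^{2/3}\Big)^{3/2}.$$

For the converse, take $I=\operatorname{diag}(1-\tau,\tau P)$ and let $\tau\to0$. Here $P\succ0$ has trace one and is diagonal in the eigenbasis of $Q_\perp$. Equality is approached as its entries become proportional to $|\kappa_i|^{2/3}$. Substituting into the definition of $\Psi$ gives the claim. ∎

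**Proof of Proposition 4.** Take $V=V_a$ from Lemma A.2, so that

$$\Phi=\inf_\omega\big\{2\operatorname{tr}(GV^\top)-\operatorname{tr}(VI_\omega V^\top)\big\}.$$

If the columns of $V$ belonging to $B$ vanished, then (A.1) for the problem with known $B$ would give $\Phi\le\Phi_0$. So they do not vanish, and rearranging the entries of $V$ gives

$$\operatorname{tr}(V\Gamma V^\top)=\sum_h\|W_0\varphi(x_h)+Wu_h\|^2,\qquad0\ne W\in\mathbb R^{pd_x\times d_u}.$$

The space $\ker B\cap\ker W$ has codimension at most $d_x(p+1)$. A quadratic form that vanishes on a subspace of codimension $r$ has rank at most $2r$. So this space contains a unit vector $v$ with $\bar v^\top Q_j\bar v\ne0$, where $\bar v\in\mathbb R^d$ places $v$ in the given row of $B$.

Take any policy, simulate it, and delete the $v$-component of each input. This changes neither the states nor $\operatorname{tr}(V\Gamma V^\top)$, and it frees energy $\sum_h(v^\top u_h)^2$.

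Spend the freed energy at step $H$ along a top right singular vector of $W$. As a function of that input coordinate $t$, the last summand is $\|W\|^2t^2$ plus an affine function of $t$. With the right sign for $t$, it increases by at least $\|W\|^2$ times the freed energy. The new policy is admissible, so (A.1) and Lemma A.2 give, for every exciting $\omega$,

$$F_a(I_\omega^{-1})-\Phi\ \ge\ \Phi-\operatorname{tr}(VI_\omega V^\top)\ \ge\ \sigma^2\|W\|^2\,\bar v^\top I_\omega\bar v.$$

Cauchy–Schwarz gives $I_\omega^{-1}\succeq\bar v\bar v^\top/(\bar v^\top I_\omega\bar v)$. Therefore

$$\big(F_a(I_\omega^{-1})-\Phi\big)\sqrt{q_a(I_\omega^{-1})}\ge\frac{\sigma^2\|W\|^2\,|\bar v^\top Q_j\bar v|}{\sqrt2}>0,$$

uniformly in $\omega$. ∎

**Proof of Theorem 5.** We use the setting of Appendix C, with $\delta$ small. Parts (a)–(c) were deduced from (C.1). It therefore suffices to prove (C.1) with $\Psi_{\rm ce}-C\delta^{1/4}$ in place of $\Psi-C\delta$.

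Work on $\mathcal E$, and suppose that $\|m-a_0\|\le\delta^{-3/4}T^{-1/3}$. By Chebyshev's inequality, this extra condition fails with probability at most $d\sqrt\delta$. We claim that

$$F_m(S)+q_m(S)+(1-T^{-1/6})y^2\ge\frac{\Phi(m)}T+\frac{\Psi_{\rm ce}(m)-C\delta^{1/4}}{T^{4/3}}.\tag{D.1}$$

We may assume that $F_m(S)+q_m(S)\le\Phi(m)/T+\Psi_{\rm ce}(m)T^{-4/3}$, since otherwise the claim is immediate.

*The posterior covariance.* Take $e=m/\|m\|$, $P=S^{-1}$ and $n=\operatorname{tr}P_\perp$. Since $\theta_\star$ is radial,

$$F_m(S)=\Phi(m)S_{ee},\qquad Q=\operatorname{diag}(Q_{ee},\varrho\,\mathrm{Id}),\qquad\varrho^2=\Phi(m)/\|m\|^2.$$

The Schur complement formula and the bound $\operatorname{tr}P\le T+d\lambda$ give

$$S_{ee}-S_{e\perp}S_\perp^{-1}S_{\perp e}=\frac1{P_{ee}}\ge\frac1T+\frac{n-d\lambda}{T^2}.\tag{D.2}$$

Our assumption then forces

$$q_m(S)\le CT^{-4/3},\qquad S_{ee}\le C/T,\qquad\|S_{\perp e}\|^2\le CT^{-4/3}\|S_\perp\|=O(T^{-2}).$$

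Hence $q_m(S)=\frac12\varrho^2\operatorname{tr}(S_\perp^2)+O(T^{-2})$. It follows that $\|S\|\le CT^{-2/3}$ and $\|Se\|\le C/T$, with $C$ independent of $\delta$.

*The bias.* The normal equations give $\widehat a-m=\lambda S(\widehat a-a_0)$. For small $\delta$ we have $\lambda\|S\|\le\frac12$, so $\|\widehat a-a_0\|\le2\|m-a_0\|$. Consequently

$$\|\widehat a-m\|\le C\delta^{1/4}T^{-1/3},\qquad|e^\top(\widehat a-m)|\le C\delta^{1/4}T^{-2/3}.$$

The gradient of $\theta_\star$ at $m$ is parallel to $e$, so $|\theta_\star(\widehat a)-\theta_\star(m)|\le C\delta^{1/4}T^{-2/3}$. For large $T$, this gives

$$(1-T^{-1/6})y^2\ge\tfrac14\varrho^2(\operatorname{tr}S_\perp)^2-C\delta^{1/4}T^{-4/3}.$$

*Combining the terms.* Since $S_\perp\succeq P_\perp^{-1}$, we have $\operatorname{tr}S_\perp\ge(d-1)^2/n$. Also, $\operatorname{tr}(S_\perp^2)\ge(\operatorname{tr}S_\perp)^2/(d-1)$. With (D.2), the left side of (D.1) is at least

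$$\Phi(m)\Big(\frac1T+\frac n{T^2}+\frac{(d+1)(d-1)^3}{4\|m\|^2n^2}\Big)-C\delta^{1/4}T^{-4/3}.$$

Minimizing over $n$ with (4.1), and using Proposition 3, proves (D.1).

Where the extra condition fails, Lemma C.2 still gives $F_m(S)+q_m(S)\ge\Phi(m)/T-C\delta T^{-4/3}$. Apply Lemma C.3 and average as in Appendix C.2. Since $\Psi_{\rm ce}$ is continuous, this yields the required version of (C.1). ∎
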